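\documentclass[authoryear,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}

\begin{document}
\begin{frontmatter}
\title{Controllability of Neutral Stochastic Integro-Differential Equations with Fractional Noise: Large Lipschitz Constants and Adapted Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exact controllability of neutral integro-differential equations in a Hilbert space, with finite delays and additive fractional noise of Hurst parameter $H\in(0,1)$. The nonlinear terms are Lipschitz, the neutral term is a contraction or has a positive delay, and the noise coefficient is H\"older continuous of order greater than $\max(1/2-H,0)$, in time and along the semigroup. We prove a criterion that contains the theorem of Boufoussi and Mouchtabih. It allows any Lipschitz constant in the drift when the linear part is controllable in arbitrarily short time, at a cost that grows slowly enough relative to the delay. Under an integral form of this cost condition, we give a necessary and sufficient condition for reaching a deterministic target with an adapted square integrable control. When it fails, such controls hit the target with probability zero. Examples show that the exponent in the cost condition cannot be improved in general.
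\end{abstract}
\end{frontmatter}

\section{Introduction}

A system is exactly controllable when its state can be brought to any prescribed value at a prescribed time. For equations in a Hilbert space driven by a fractional Brownian motion (fBm), this is usually proved by inverting the linear control operator and applying a fixed point theorem. \cite{Ahmed} and \cite{Lakhel} took this route for neutral equations with Hurst parameter $H>1/2$. \cite{Lakhel2} and \cite{Ram} considered impulses with infinite delay, and \cite{Cao} studied approximate controllability. The closest work to ours is \cite{BM}, which treats, for $H<1/2$, the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&d[x(t)+g(t,x(t-r(t)))]=\big[A[x(t)+g(t,x(t-r(t)))]+Lu(t)\big]dt\\
&\quad+\Big[\int_0^tB(t-s)[x(s)+g(s,x(s-r(s)))]ds+f(t,x(t-\rho(t)))\Big]dt\\
&\quad+\sigma(t)dB^H(t),\qquad 0\le t\le T,\\
&x(t)=\varphi(t),\qquad -\tau\le t\le0 .
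\end{aligned}\right.
\end{equation}
Here $A$ generates a $C_0$-semigroup on a Hilbert space $X$, the operators $B(t)$ are defined on $D(A)$, $L:U\to X$ is bounded, and $r,\rho:[0,T]\to[0,\tau]$ are continuous. Their theorem says that \eqref{sys} is controllable if its linear part is, if $\sigma$ is regular enough, with range in $D(A)$, and if
\begin{equation}\label{small}
(C_3^2+D^2C_1^2T^2)(1+D^2M_L^2M_W^2T)<\tfrac14 .
\end{equation}
The numbers $C_1,C_3$ are the Lipschitz constants of $f,g$, while $D,M_L,M_W$ depend on the linear part only (see Section 2).

This leaves two questions. The first is when \eqref{small} can be dropped. It cannot always be: Theorem 3.3 in the arXiv version of \cite{Lakhel} asks only that $C_3<1/2$, and Section 4.2 gives a counterexample to that statement. The second is whether the control can be adapted. The control of \cite{BM} uses, from time $0$ on, the noise on the whole of $[0,T]$.

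Adapted controls are better understood for Brownian noise. \cite{LYZ} represented It\^o integrals as Lebesgue integrals of adapted processes, and \cite{WYYY} applied this to linear systems in finite dimension. For the scalar equation $x'=u$, the random targets attainable by square integrable adapted controls are characterized in \cite{BSV} and \cite{BZ}. \cite{LW} convert anticipating controls of linear evolution equations into adapted ones by means of a second control in the diffusion, which \eqref{sys} does not have. We know of no necessary and sufficient condition for the nonlinear system \eqref{sys}.

Our results involve two functions. Let $N(\eps)$ be the cost of controlling the linear part in time $\eps$, and let $m(\eps)\le\eps$ be the measure of $\{t\le T:t-\rho(t)>T-\eps\}$. Assume that $C_3<1$ or $r>0$, and that $\sigma$ has H\"older regularity of order greater than $(1/2-H)^+$ in time and along the semigroup. We prove the following for every $H\in(0,1)$.
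\begin{itemize}
\item Theorem \ref{T1} contains the theorem of \cite{BM}. It also gives controllability for every $C_1$ when $N$ is finite and $\liminf_{\eps\to0}\sqrt\eps\,m(\eps)N(\eps)=0$.
\item Theorem \ref{T2}, our main result, assumes that $N$ is finite, that $m(4\eps)N(\eps)$ is square integrable near $0$, and that $\varphi$ is known at time $0$. If an explicit integral $J$, independent of $f$ and $g$, is finite, every point of $X$ is reached almost surely by an adapted square integrable control. If $J=\infty$, no such control reaches any given point with positive probability.
\item If the linear part is controllable and $L$ is onto, both cost conditions hold, and $J<\infty$ exactly when $H>1/2$ or $\sigma(T)=0$. If moreover $\sigma(T)\ne0$, a point can be reached by an adapted control with paths in $L^p$, $p\ge1$, exactly when $p<1/(1-H)$ (Proposition \ref{obs} and Corollary \ref{cor}).
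\end{itemize}
The cost conditions are sharp on the scale of powers. We do not claim that they are necessary for each individual system.

Section 2 gathers the material on fBm, resolvent operators and Gramians. The results are stated and proved in Section 3, and Section 4 contains the examples.

\section{Preliminaries}

The spaces $X,Y,U$ are real separable Hilbert spaces, and $(\Omega,\F,(\F_t),\Prob)$ satisfies the usual conditions. We write $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$ for a random variable $\xi$ in any Hilbert space. The letter $c$ denotes positive constants that may change from line to line, and $a\asymp b$ means $a/c\le b\le ca$. Let $\cB$ be the space of $w\in C([0,T],L^2(\Omega,X))$ with $w(0)=0$, normed by $\|w\|_\cB=\sup_t\|w(t)\|_2$.

Let $\beta$ be an $(\F_t)$-Wiener process in $Y$ with trace class covariance $Q$. Let $\mathcal L_2^0$ be the space of Hilbert--Schmidt operators from $Q^{1/2}Y$ to $X$; norms of stochastic integrands are taken in this space. The fBm is $B^H(t)=\int_0^tK_H(t,s)d\beta(s)$, where
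\[
K_H(t,s)=c_H\Big[\Big(\frac ts\Big)^{H-\frac12}(t-s)^{H-\frac12}+\big(\tfrac12-H\big)s^{\frac12-H}\int_s^tv^{H-\frac32}(v-s)^{H-\frac12}dv\Big]
\]
for $H\le1/2$, and $K_H(t,s)=c_Hs^{\frac12-H}\int_s^tv^{H-\frac12}(v-s)^{H-\frac32}dv$ for $H>1/2$. The normalization is $\int_0^tK_H(t,s)^2ds=t^{2H}$. These formulas give
\begin{equation}\label{ker}
K_H(t,s)\asymp(t-s)^{H-\frac12},\qquad T/2\le s<t\le T .
\end{equation}
Moreover $|\partial_tK_H(t,s)|\le c(t-s)^{H-3/2}$ if $H<1/2$, and $\partial_tK_H\ge0$ if $H\ge1/2$. For an $\mathcal L_2^0$-valued function $\phi$ that is H\"older continuous of order $\gamma>(1/2-H)^+$, one has $\int_0^t\phi\,dB^H=\int_0^tK_t^*\phi\,d\beta$, where
\[
(K_t^*\phi)(s)=K_H(t,s)\phi(s)+\int_s^t(\phi(v)-\phi(s))\,\partial_vK_H(v,s)\,dv .
\]
See \citet[Chapter 5]{Nualart} for these facts. If $[\phi]_\gamma$ is the H\"older seminorm on $[a,b]$, then
\begin{equation}\label{wien}
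\Big\|\int_a^b\phi\,dB^H\Big\|_2\le c(b-a)^H\sup_{[a,b]}\|\phi\|+c(b-a)^{H+\gamma}[\phi]_\gamma .
\end{equation}
Indeed, we may take $a=0$ because $B^H$ has stationary increments. Then $\|K_b^*\phi(s)\|\le3K_H(b,s)\sup\|\phi\|+c[\phi]_\gamma(b-s)^{H+\gamma-1/2}$, and It\^o's isometry applies.

We turn to the linear equation. Give $D(A)$ its graph norm $\|\cdot\|_A$, and assume:
\begin{itemize}
\item[(H.1)] $A$ generates a $C_0$-semigroup $(S(t))_{t\ge0}$ on $X$.
\item[(H.2)] Each $B(t)$ is bounded from $D(A)$ to $X$. There is a locally integrable function $b_0$ such that, for $z\in D(A)$, $B(\cdot)z\in W^{1,1}([0,\infty),X)$ and $\|\frac d{dt}B(t)z\|\le b_0(t)\|z\|_A$.
\end{itemize}
Then there is a unique resolvent operator \citep{Grimmer,Desch}. This is a strongly continuous family $R(t)\in\mathcal L(X)$ with $R(0)=I$ such that, for $z\in D(A)$, the function $R(\cdot)z$ is $C^1$ in $X$, continuous in $D(A)$, and
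\begin{equation}\label{res}
R'(t)z=AR(t)z+\int_0^tB(t-s)R(s)z\,ds=R(t)Az+\int_0^tR(t-s)B(s)z\,ds .
\end{equation}
Put $D=\sup_{[0,T]}\|R(t)\|$ and $M_L=\|L\|$. The first estimate below is from \cite{BM}. Estimates like the second appear in \cite{Desch} and \cite{LLX}.

\begin{lemma}\label{Lres}
For $0\le t\le t+h\le T$ and $z\in D(A)$,
\[
\|R(t+h)z-R(t)z\|\le ch\|z\|_A,\qquad \|R(t+h)-S(h)R(t)\|\le ch .
\]
\end{lemma}

\begin{proof}
By (H.2), $B$ is continuous and of bounded variation from $[0,T]$ to $\mathcal L(D(A),X)$. The last expression in \eqref{res} gives the first estimate.

Set $y(t)=\int_0^tR(s)z\,ds$ and $k(t)=\int_0^tB(t-s)\,dy(s)$. Summation by parts in the Riemann sums gives $\|k(t)\|\le c\sup_{s\le t}\|y(s)\|_A$. Integrating \eqref{res} gives $Ay(t)=R(t)z-z-\int_0^tk(s)ds$. Hence $\|k(t)\|\le c\|z\|+c\int_0^t\|k(s)\|ds$, and $\|k(t)\|\le c\|z\|$ by Gronwall's lemma. Since
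\[
R(t+h)z-S(h)R(t)z=\int_t^{t+h}S(t+h-s)k(s)\,ds
\]
and $D(A)$ is dense, the second estimate follows.
\end{proof}

Let $\cU=L^2([0,T],U)$. For $u\in L^1([0,T],U)$ and $0<\eps\le T$, define
\[
\cR u(t)=\int_0^tR(t-s)Lu(s)ds,\qquad Wu=\cR u(T),\qquad \Gamma_\eps=\int_0^\eps R(s)LL^*R(s)^*ds .
\]
The Gramian $\Gamma_\eps$ is nondecreasing and norm continuous in $\eps$. Put $N(\eps)=\|\Gamma_\eps^{-1/2}\|$ if $\Gamma_\eps$ is invertible, and $N(\eps)=\infty$ otherwise. When $N(\eps)<\infty$, define $P_\eps:X\to\cU$ by
\[
(P_\eps z)(t)=1_{(T-\eps,T]}(t)\,L^*R(T-t)^*\Gamma_\eps^{-1}z .
\]
If $W_\eps$ is the restriction of $W$ to the functions $v\in\cU$ vanishing on $[0,T-\eps]$, then $\Gamma_\eps=W_\eps W_\eps^*$ and $P_\eps=W_\eps^*\Gamma_\eps^{-1}$. So, for such $v$,
\begin{equation}\label{gram}
\begin{gathered}
WP_\eps z=z,\qquad \|P_\eps z\|_\cU=\|\Gamma_\eps^{-1/2}z\|,\qquad \|\Gamma_\eps^{-1/2}Wv\|\le\|v\|_\cU,\\
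\sup_t\|\cR v(t)\|\le DM_L\sqrt\eps\,\|v\|_\cU .
\end{gathered}
\end{equation}
The map $W:\cU\to X$ is onto exactly when $N(T)<\infty$. In that case $M_W:=N(T)$ is the least norm of a right inverse of $W$.

\section{Main Results}

Throughout this section $H\in(0,1)$, $\varphi\in C([-\tau,0],L^2(\Omega,X))$, and (H.1), (H.2) hold together with the next three hypotheses.
\begin{itemize}
\item[(H.3)] $f:[0,T]\times X\to X$ is Borel, $f(\cdot,0)$ is bounded, and $\|f(t,z)-f(t,z')\|\le C_1\|z-z'\|$.
\item[(H.4)] $g:[0,T]\times X\to X$ is continuous and $\|g(t,z)-g(t,z')\|\le C_3\|z-z'\|$. Either $C_3<1$, or $r>0$ on $[0,T]$.
\item[(H.5)] $\sigma:[0,T]\to\mathcal L_2^0$ satisfies, for some $\gamma\in((1/2-H)^+,1]$ and all $t,s,h\in[0,T]$,
\[
\|\sigma(t)-\sigma(s)\|\le c|t-s|^\gamma,\qquad \|(S(h)-I)\sigma(t)\|\le ch^\gamma .
\]
\end{itemize}
Recall that $m(\eps)$ is the Lebesgue measure of $\{t\in[0,T]:t-\rho(t)>T-\eps\}$. The following hypotheses are assumed only where stated.
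\begin{itemize}
\item[(H.6)] $W:\cU\to X$ is onto.
\item[(H.7)] $N$ is finite on $(0,T]$ and $\int_0^{T/4}m(4\eps)^2N(\eps)^2d\eps<\infty$.
\end{itemize}
If $\rho(T)>0$, then $m$ vanishes near $0$, and (H.7) only asks that $N$ be finite. For an arbitrary delay, (H.7) holds if $N(\eps)\le c\eps^{-\kappa}$ with $\kappa<3/2$.

A \emph{control} is a measurable process with paths in $L^1([0,T],U)$. We call it \emph{adapted} if it is progressively measurable, and we write $\Uad$ for the closed subspace of adapted controls in $L^2(\Omega,\cU)$. Set
\[
Z(t)=\int_0^tR(t-s)\sigma(s)dB^H(s),\qquad \Phi=K_T^*\big(R(T-\cdot)\sigma\big),
\]
so that $Z(T)=\int_0^T\Phi\,d\beta$. Lemma \ref{Lnoise} shows that these are well defined. Put $y_0=\varphi(0)+g(0,\varphi(-r(0)))$.

\begin{definition}
Let $u$ be a control with $\E\|u\|_{L^1}^2<\infty$. A mild solution $x_u$ of \eqref{sys} is a function $x\in C([-\tau,T],L^2(\Omega,X))$ that equals $\varphi$ on $[-\tau,0]$ and satisfies, on $[0,T]$,
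\begin{equation}\label{mild}
x(t)=R(t)y_0-g(t,x(t-r(t)))+\int_0^tR(t-s)f(s,x(s-\rho(s)))ds+w(t)
\end{equation}
with $w=Z+\cR u$.
\end{definition}

\begin{definition}
The system \eqref{sys} is controllable on $[-\tau,T]$ if, for every $\varphi$ and every $x_1\in X$, some $u\in L^2(\Omega,\cU)$ gives $x_u(T)=x_1$ almost surely.
\end{definition}

We first estimate the noise. Put $\eta=H$ if $\sigma(T)\ne0$, and $\eta=H+\gamma$ if $\sigma(T)=0$. Thus $\eta>1/2$ exactly when $H>1/2$ or $\sigma(T)=0$. Let
\[
G_\eps=\int_{T-\eps}^TK_H(T,s)\sigma(T)\,d\beta(s).
\]

\begin{lemma}\label{Lnoise}
The process $Z$ is adapted and belongs to $\cB$. For $0<\eps\le T$,
\begin{equation}\label{noise}
\big\|Z-\E[Z\mid\F_{T-\eps}]\big\|_\cB\le c\eps^\eta,\qquad
\Big\|\int_{T-\eps}^T\Phi\,d\beta-G_\eps\Big\|_2\le c\eps^{H+\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_h(s)=h^{-1}\int_0^hS(v)\sigma(s)dv$. By (H.5), $\|\sigma(s)-\sigma_h(s)\|\le ch^\gamma$ and $\|A\sigma_h(s)\|\le ch^{\gamma-1}$. Lemma \ref{Lres} then gives $\|(R(t+h)-R(t))\sigma(s)\|\le ch^\gamma$. So $(t,s)\mapsto R(t)\sigma(s)$ is $\gamma$-H\"older on $[0,T]^2$, and $Z$ is well defined and adapted.

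The function $\phi_h(s)=(R(t+h-s)-R(t-s))\sigma(s)$ on $[0,t]$ satisfies $\sup\|\phi_h\|\le ch^\gamma$ and $[\phi_h]_\gamma\le c$. Hence $[\phi_h]_{\gamma'}\le ch^{\gamma-\gamma'}$ for $(1/2-H)^+<\gamma'<\gamma$. Applying \eqref{wien} on $[0,t]$ and on $[t,t+h]$, we get $\|Z(t+h)-Z(t)\|_2\le c(h^{\gamma-\gamma'}+h^H)$. Thus $Z\in\cB$.

Let $a=T-\eps\le t\le T$. On $[a,t]$ the function $R(t-s)\sigma(s)-\sigma(T)$ is bounded by $c\eps^\gamma$ and has H\"older seminorm at most $c$. By \eqref{wien},
\[
Z(t)=\int_0^aR(t-s)\sigma(s)dB^H(s)+\int_a^t\sigma(T)dB^H(s)+O(\eps^{H+\gamma})
\]
in $L^2(\Omega,X)$. The first term is $\F_a$-measurable, and the second has norm at most $\|\sigma(T)\|\eps^H$. Subtracting conditional expectations gives the first bound, and for $t=T$ it gives the second.
\end{proof}

Next we describe how the terminal state depends on the end of the forcing term. Let $\chi(\eps)=1$ if $t-r(t)>T-\eps$ for some $t\in[0,T]$, and $\chi(\eps)=0$ otherwise. Define
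\[
q(\eps)=DC_1m(\eps)+C_3\chi(\eps),\qquad
\ell(\eps)=\frac{DC_1m(\eps)+C_31_{\{0<r(T)<\eps\}}}{1-q(\eps)},
\]
with $\ell(\eps)=\infty$ if $q(\eps)\ge1$. If $r(T)>0$, then $\chi$ vanishes near $0$. If $r(T)=0$, then $C_3<1$. In both cases
\begin{equation}\label{ell}
\ell(\eps)\le c\,m(\eps)\le c\eps\qquad\text{for small }\eps .
\end{equation}
Let $\Lambda(z)=z+1_{\{r(T)=0\}}g(T,z)$. By (H.4), $\Lambda$ is a bi-Lipschitz bijection of $X$.

\begin{lemma}\label{Lwell}
For each $w\in\cB$, equation \eqref{mild} with initial segment $\varphi$ has a unique solution $x=x[w]$. It satisfies
\begin{equation}\label{term}
\Lambda(x(T))=w(T)+F(w),
\end{equation}
where
\[
F(w)=R(T)y_0+\int_0^TR(T-s)f(s,x(s-\rho(s)))ds-1_{\{r(T)>0\}}g(T,x(T-r(T))).
\]
\begin{itemize}
\item[(i)] If $\varphi$ and $w$ are measurable for a $\sigma$-field $\mathcal G$, so are $x[w]$ and $F(w)$.
\item[(ii)] If $w=w'$ up to time $t$ on an event, then $x[w]=x[w']$ up to time $t$ on that event.
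\item[(iii)] If $w=w'$ on $[0,T-\eps]$ and $q(\eps)<1$, then $\|F(w)-F(w')\|_2\le\ell(\eps)\|w-w'\|_\cB$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $h>0$ with $C_3+DC_1h<1$ if $C_3<1$. Otherwise choose $h\le\min r$ with $DC_1h<1$. Suppose $x$ is known up to time $a$. The right side of \eqref{mild} is then a contraction on the mean square continuous extensions of $x$ up to time $(a+h)\wedge T$. Finitely many steps give existence and uniqueness. Properties (i) and (ii) hold for the Picard iterates started from the constant extension, and pass to the limit. Identity \eqref{term} is \eqref{mild} at $t=T$.

In (iii) the two solutions agree up to time $T-\eps$. Therefore $\Delta=\sup_t\|x[w](t)-x[w'](t)\|_2$ satisfies $\Delta\le\|w-w'\|_\cB+q(\eps)\Delta$. For the same reason, $\|F(w)-F(w')\|_2\le(DC_1m(\eps)+C_31_{\{0<r(T)<\eps\}})\Delta$.
\end{proof}

By (ii), $x_u$ can be defined for every control. On $\{\|u\|_{L^1}\le n\}$ it is the solution that corresponds to $u1_{\{\|u\|_{L^1}\le n\}}$.

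Our first theorem concerns controls that may anticipate.

\begin{theorem}\label{T1}
Assume (H.1)--(H.5). Suppose that, for some $\eps\in(0,T]$, $N(\eps)<\infty$ and
\begin{equation}\label{theta}
\theta(\eps):=DM_L\sqrt\eps\,N(\eps)\,\ell(\eps)<1 .
\end{equation}
Then every $x_1\in L^2(\Omega,X)$ is reached at time $T$ by a control in $L^2(\Omega,\cU)$ that vanishes on $[0,T-\eps]$. In particular, \eqref{sys} is controllable in each of the following cases:
\begin{itemize}
\item[(a)] (H.6) holds and $(C_3+DC_1T)(1+DM_LM_W\sqrt T)<1$;
\item[(b)] $N$ is finite on $(0,T]$ and $\liminf_{\eps\to0}\sqrt\eps\,m(\eps)N(\eps)=0$, with $C_1$ arbitrary.
\end{itemize}
\end{theorem}

\begin{proof}
Let $w\in\cB$ and $y\in L^2(\Omega,X)$. By \eqref{gram} and Lemma \ref{Lwell}(iii), the map $z\mapsto y-F(w+\cR P_\eps z)$ is a contraction of $L^2(\Omega,X)$ with constant $\theta(\eps)$. Its fixed point satisfies
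\begin{equation}\label{fix}
z+F(w+\cR P_\eps z)=y,\qquad \|z\|_2\le\frac{\|y-F(w)\|_2}{1-\theta(\eps)} .
\end{equation}
We note for later use that $z$ is $\mathcal G$-measurable if $\varphi$, $w$ and $y$ are.

Take $w=Z$, $y=\Lambda(x_1)-Z(T)$ and $u=P_\eps z$. Then \eqref{term} gives $\Lambda(x_u(T))=\Lambda(x_1)$, so $x_u(T)=x_1$. In case (a), $\ell(T)\le q_0/(1-q_0)$ with $q_0=C_3+DC_1T$, whence $\theta(T)<1$. In case (b), \eqref{ell} gives $\liminf_{\eps\to0}\theta(\eps)=0$.
\end{proof}

\begin{remark}
Case (a) contains the theorem of \cite{BM}. Indeed, \eqref{small} implies the inequality in (a), by two uses of $(a+b)^2\le2(a^2+b^2)$. Their assumptions on $f$ and $g$, with \eqref{small}, give (H.3) and (H.4). They take $\sigma$ H\"older in time of order $\gamma>1/2-H$, with $\int_0^T\|A\sigma(s)\|^2ds<\infty$. Given $t$ and $h$, there is then an $s$ with $|s-t|\le h$ and $\|A\sigma(s)\|\le ch^{-1/2}$. Hence
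\[
\|(S(h)-I)\sigma(t)\|\le c\|\sigma(t)-\sigma(s)\|+ch\|A\sigma(s)\|\le c(h^\gamma+h^{1/2}),
\]
and (H.5) holds with exponent $\min(\gamma,1/2)$.
\end{remark}

We now pass to adapted controls, beginning with an obstruction that holds for every $L$.

\begin{proposition}\label{obs}
Assume (H.1)--(H.5), let $\varphi$ be $\F_0$-measurable, and let $\sigma(T)\neq0$. If $u$ is adapted with paths in $L^{1/(1-H)}([0,T],U)$, then $\Prob(x_u(T)=x_1)=0$ for every $x_1\in X$.
\end{proposition}

\begin{proof}
Put $p=1/(1-H)$. Switch $u$ off when $\int_0^t\|u\|^pds$ reaches $n$. The new control is adapted, and equals $u$ on events that increase to $\Omega$ as $n\to\infty$. By Lemma \ref{Lwell}(ii), we may therefore assume that $\|u\|_{L^p}$ is bounded.

Let $w=Z+\cR u$ and $a=T-\eps$. The variable $F(w(\cdot\wedge a))$ is $\F_a$-measurable, and by \eqref{ell} it is within $c\eps$ of $F(w)$ in $L^2$. H\"older's inequality gives $\|W(1_{[a,T]}u)\|\le c\eps^H\|u\|_{L^p(a,T)}$, which is $o(\eps^H)$ in $L^2$ by dominated convergence. With \eqref{noise} and \eqref{term}, we obtain
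\[
\Lambda(x_u(T))-\Lambda(x_1)=\zeta_\eps+G_\eps+\varrho_\eps,
\]
where $\zeta_\eps$ is $\F_a$-measurable and $\|\varrho_\eps\|_2=o(\eps^H)$.

Choose a unit vector $e$ with $\sigma(T)^*e\ne0$. Then $\langle G_\eps,e\rangle$ is Gaussian and independent of $\F_a$, with variance $\asymp\eps^{2H}$ by \eqref{ker}. For every $\delta>0$,
\[
\Prob(x_u(T)=x_1)\le\Prob\big(|\langle\zeta_\eps+G_\eps,e\rangle|\le\delta\eps^H\big)+\Prob\big(\|\varrho_\eps\|>\delta\eps^H\big)\le c\delta+o(1).
\]
Let $\eps\to0$ and then $\delta\to0$.
\end{proof}

For $k\ge0$ put $\eps_k=2^{-k}T$, $t_k=T-\eps_k$ and $\E_k=\E[\,\cdot\mid\F_{t_k}]$. The function $m$ is nondecreasing and $N$ is nonincreasing. Integrating over the intervals $[\eps_{k+1},\eps_k]$, we see that (H.7) implies
\begin{equation}\label{delta}
\sum_{k\ge1}\delta_k^2<\infty,\qquad\text{where }\delta_k=\sqrt{\eps_{k-1}}\,m(\eps_{k-1})N(\eps_k).
\end{equation}
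In particular $\theta(\eps_k)\to0$, and case (b) of Theorem \ref{T1} applies.

The next lemma cancels the nonlinear term with an adapted control. At time $t_k$ we replace the future forcing by its conditional expectation and correct the control accordingly. Building a control on intervals that shrink to the final time is an idea from deterministic control; see \cite{Bash}.

\begin{lemma}\label{Lcomp}
Assume (H.7) and let $\varphi$ be $\F_0$-measurable. Let $w\in\cB$ be adapted, put $w_k=\E_kw$, and suppose that
\begin{equation}\label{sum}
\sum_{k\ge1}N(\eps_k)\,m(\eps_{k-1})\,\|w_k-w_{k-1}\|_\cB<\infty .
\end{equation}
Then there is $v\in\Uad$ with $Wv+F(w+\cR v)=0$. It has the form $v=\sum_{k\ge k_0}P_{\eps_k}z_k$, where $\|z_k\|_2\le c\,m(\eps_{k-1})\|w_k-w_{k-1}\|_\cB$ for $k>k_0$.
\end{lemma}

\begin{proof}
Choose $k_0$ such that, for $k\ge k_0$, $\theta(\eps_k)\le1/2$ and \eqref{ell} holds at $\eps_k$. Start from $v_{k_0-1}=0$. Given an $\F_{t_k}$-measurable $v_{k-1}\in\Uad$, apply \eqref{fix} with $\eps=\eps_k$, with $w_k+\cR v_{k-1}$ in place of $w$, and with $y=-Wv_{k-1}$. The solution $z_k$ is $\F_{t_k}$-measurable, and $P_{\eps_k}z_k$ vanishes on $[0,t_k]$. So $v_k=v_{k-1}+P_{\eps_k}z_k$ is adapted and $\F_{t_k}$-measurable, and
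\begin{equation}\label{stage}
Wv_k+F(w_k+\cR v_k)=0 .
\end{equation}
Let $k>k_0$. Since $w$ is adapted, $w_k=w_{k-1}$ on $[0,t_{k-1}]$. Using \eqref{fix}, then \eqref{stage} for $k-1$, then Lemma \ref{Lwell}(iii), we get
\[
\|z_k\|_2\le2\|F(w_{k-1}+\cR v_{k-1})-F(w_k+\cR v_{k-1})\|_2\le c\,m(\eps_{k-1})\|w_k-w_{k-1}\|_\cB .
\]
By \eqref{gram} and \eqref{sum}, $v_k$ converges to some $v$ in $\Uad$. Also
\[
\|w-w_k\|_\cB\le\sup_{t\ge t_k}\|w(t)-w(t_k)\|_2\to0 .
\]
Thus $w_k+\cR v_k\to w+\cR v$ in $\cB$, and all these processes agree on $[0,t_{k_0}]$. By Lemma \ref{Lwell}(iii) we may pass to the limit in \eqref{stage}.
\end{proof}

When $N$ is finite on $(0,T]$, define
\[
J_b=\int_0^b\big\|\Gamma_{T-s}^{-1/2}\Phi(s)\big\|^2ds,\qquad J=J_T\in[0,\infty].
\]
Note that $J_b<\infty$ for $b<T$. We can now state the main result. Its first part is a stochastic counterpart of the invariance of reachable sets studied by \cite{Seid}.

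\begin{theorem}\label{T2}
Assume (H.1)--(H.5) and (H.7), and let $\varphi$ be $\F_0$-measurable.
\begin{itemize}
\item[(i)] If $H>1/2$ or $\sigma(T)=0$, then
\[
\{\Lambda(x_u(T)):u\in\Uad\}=\{Z(T)+Wu:u\in\Uad\}.
\]
\item[(ii)] If $J<\infty$, then for every $x_1\in X$ there is $u\in\Uad$ with $x_u(T)=x_1$ almost surely.
\item[(iii)] If $J=\infty$, then $\Prob(x_u(T)=x_1)=0$ for every $x_1\in X$ and every adapted control with $\int_0^T\|u\|^2dt<\infty$ almost surely.
\end{itemize}
If $H\le1/2$ and $\sigma(T)\ne0$, then $J=\infty$.
\end{theorem}

\begin{proof}
Suppose first that $H\le1/2$ and $\sigma(T)\neq0$. For $s\ge T-\eps$ we have $\Gamma_{T-s}\le D^2M_L^2\eps I$. So, by \eqref{noise} and \eqref{ker}, for small $\eps$,
\[
\int_{T-\eps}^T\|\Gamma_{T-s}^{-1/2}\Phi(s)\|^2ds\ge\frac c\eps\Big\|\int_{T-\eps}^T\Phi\,d\beta\Big\|_2^2\ge c\,\eps^{2H-1}.
\]
This does not tend to $0$, so $J=\infty$. Since $1/(1-H)\le2$, (iii) follows from Proposition \ref{obs}. From now on we assume $\eta>1/2$, and argue in four steps.

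\medskip\noindent{\bf Step 1.} We prove the inclusion $\supset$ in (i). Let $u\in\Uad$, $w=Z+\cR u$ and $w_k=\E_kw=\E_kZ+\cR\E_ku$. The numbers $a_k=\|(\E_k-\E_{k-1})u\|_2$ are square summable, by orthogonality. Since $u$ is adapted, $(\E_k-\E_{k-1})u$ vanishes on $[0,t_{k-1}]$. Hence \eqref{gram} and \eqref{noise} give
\[
\|w_k-w_{k-1}\|_\cB\le c\sqrt{\eps_{k-1}}\,\big(\eps_{k-1}^{\eta-1/2}+a_k\big).
\]
The series \eqref{sum} is therefore at most $c\sum_k\delta_k(\eps_{k-1}^{\eta-1/2}+a_k)$, which is finite by \eqref{delta} and the Cauchy--Schwarz inequality. With $v$ from Lemma \ref{Lcomp}, \eqref{term} gives
\[
\Lambda(x_{u+v}(T))=w(T)+Wv+F(w+\cR v)=Z(T)+Wu .
\]

\medskip\noindent{\bf Step 2.} We prove the inclusion $\subset$. Keep the notation of Step 1. Since $u-\E_ku$ vanishes on $[0,t_k]$, we have $\|w-w_k\|_\cB\le c\sqrt{\eps_k}$. The orthogonal projection $\E_k-\E_{k-1}$ annihilates $F(w_{k-1})$, by Lemma \ref{Lwell}(i). So, for large $k$,
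\[
\|(\E_k-\E_{k-1})F(w)\|_2\le\|F(w)-F(w_{k-1})\|_2\le c\,m(\eps_{k-1})\sqrt{\eps_{k-1}} .
\]
Consider the series
\[
v=P_T\E_0F(w)+\sum_{k\ge1}P_{\eps_k}(\E_k-\E_{k-1})F(w).
\]
Its terms are adapted controls. They are $\cU$-valued martingale differences, hence orthogonal, and their norms are $O(\delta_k)$. By \eqref{delta} the series converges in $\Uad$. Moreover $Wv=\lim_k\E_kF(w)=F(w)$, because $F(w_k)\to F(w)$. Thus $\Lambda(x_u(T))=Z(T)+W(u+v)$, and (i) is proved.

\medskip\noindent{\bf Step 3.} We prove (ii), using a control of the form familiar from linear stochastic systems \citep{Mah}. For $b<T$ set
\[
M(b)=\int_0^b\Gamma_{T-s}^{-1}\Phi(s)d\beta(s),\qquad u_b(t)=L^*R(T-t)^*M(t\wedge b).
\]
Then $u_b\in\Uad$. By the stochastic Fubini theorem, $u_b$ is the $\cU$-valued integral $\int_0^bP_{T-s}\Phi(s)d\beta(s)$. So \eqref{gram} gives, for $b<b'<T$,
\begin{equation}\label{ub}
Wu_b=\int_0^b\Phi\,d\beta,\qquad\|u_b\|_2^2=J_b,\qquad\|u_{b'}-u_b\|_2^2=J_{b'}-J_b .
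\end{equation}
If $J<\infty$, then $u_b$ converges as $b\to T$ to some $u_T\in\Uad$ with $Wu_T=Z(T)$. Hence $\Lambda(x_1)=Z(T)+W(P_T\Lambda(x_1)-u_T)$. Now (i) and the injectivity of $\Lambda$ give (ii).

\medskip\noindent{\bf Step 4.} We prove (iii). By stopping, as in Proposition \ref{obs}, we may assume $u\in\Uad$. By (i), and since $\Lambda(x_1)=WP_T\Lambda(x_1)$, there is $v\in\Uad$ with $\Lambda(x_u(T))-\Lambda(x_1)=Z(T)+Wv$. The process
\[
V(t)=\int_0^t\Phi\,d\beta+W(1_{[0,t]}v)
\]
is continuous and adapted, $V(0)=0$, and $\{x_u(T)=x_1\}=\{V(T)=0\}$. It suffices to show that each event $E_n=\{V(T)=0,\ \|v\|_\cU<n\}$ is null.

On $E_n$ we have $V(t)=-\int_t^T\Phi\,d\beta-W(1_{[t,T]}v)$. This expression involves the future noise, which we remove by conditioning. Put $\pi_t=\Prob(E_n\mid\F_t)$. Fix $t<T$ and an $\F_t$-measurable vector $e$ in $X$ with $\|\Gamma_{T-t}^{1/2}e\|\le1$. By \eqref{gram}, $|\langle W(1_{[t,T]}v),e\rangle|\le n$ on $E_n$. Hence
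\[
\pi_t\le\Prob\Big(\Big|\langle V(t),e\rangle+\Big\langle\int_t^T\Phi\,d\beta,e\Big\rangle\Big|\le n\ \Big|\ \F_t\Big).
\]
Given $\F_t$, the second scalar product is a centred Gaussian variable. So the right side is at most $1/2$ on $\{\langle V(t),e\rangle>n\}$. Take $e=\Gamma_{T-t}^{-1}V(t)/\|\Gamma_{T-t}^{-1/2}V(t)\|$, with $e=0$ where $V(t)=0$. We find that, almost surely,
\[
\pi_t>\tfrac12\quad\Longrightarrow\quad\|\Gamma_{T-t}^{-1/2}V(t)\|\le n .
\]
This holds simultaneously for all rational $t<T$. The event $E_n$ belongs to $\sigma(\bigcup_{t<T}\F_t)$, so $\pi_t\to1$ almost surely on $E_n$ as $t\uparrow T$ along the rationals. The process $\|\Gamma_{T-t}^{-1/2}V(t)\|$ is continuous on $[0,T)$. It is therefore bounded on $[0,T)$, almost surely on $E_n$. It remains to show that, for every $j\ge1$, the event
\[
E_j'=\Big\{\sup_{t<T}\|\Gamma_{T-t}^{-1/2}V(t)\|<j\Big\}
\]
is null.

Fix $b<T$ and define
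\[
\vartheta=b\wedge\inf\{t<T:\|\Gamma_{T-t}^{-1/2}V(t)\|\ge j\},\qquad
\tilde v=P_{T-\vartheta}V(\vartheta)-1_{[0,\vartheta]}v .
\]
Then $\vartheta$ is a stopping time, equal to $b$ on $E_j'$. The control $\tilde v$ is adapted, $\|\tilde v\|_2\le j+\|v\|_2$, and $W\tilde v=\int_0^\vartheta\Phi\,d\beta$. It\^o's isometry gives $\E\langle W\tilde v,M(b)\rangle=\E J_\vartheta\ge\Prob(E_j')J_b$. On the other hand, since $\tilde v$ is adapted and $M$ is a martingale,
\[
\E\langle W\tilde v,M(b)\rangle=\int_0^T\E\langle\tilde v(t),L^*R(T-t)^*M(t\wedge b)\rangle dt=\E\langle\tilde v,u_b\rangle_\cU .
\]
With \eqref{ub}, this yields $\Prob(E_j')J_b\le(j+\|v\|_2)J_b^{1/2}$. As $b\to T$ we have $J_b\to\infty$, so $\Prob(E_j')=0$. The proof is complete.
\end{proof}

For surjective $L$ the answer is explicit.

\begin{corollary}\label{cor}
Assume (H.1)--(H.6) and let $L$ be onto. Then (H.7) holds, and \eqref{sys} is controllable for every $C_1$. If $\varphi$ is $\F_0$-measurable and $x_1\in X$, then:
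\begin{itemize}
\item[(i)] $x_1$ is reached by a control in $\Uad$ if and only if $H>1/2$ or $\sigma(T)=0$;
\item[(ii)] $x_1$ is always reached by an adapted control that lies in $L^2(\Omega,L^p([0,T],U))$ for all $1\le p<1/(1-H)$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{Lres}, $\|R(s)^*z\|\le D\|S(h)^*z\|+ch\|z\|$ for $h\le s\le T$. Splitting the integral that defines $\Gamma_T$ at $s=h$, we obtain from (H.6)
\begin{equation}\label{below}
\|z\|\le M_W\langle\Gamma_Tz,z\rangle^{1/2}\le c\sqrt h\,\|z\|+c\|S(h)^*z\| .
\end{equation}
So $S(h)^*$ is bounded below, uniformly for small $h$. The same holds for $R(h)^*$, since $\|R(h)-S(h)\|\le ch$. As $L^*$ is bounded below, $N(\eps)\le c\eps^{-1/2}$. This gives (H.7), and controllability follows from Theorem \ref{T1}(b).

If $\eta>1/2$, then \eqref{noise} gives
\[
J\le\sum_{k\ge1}N(\eps_k)^2\int_{t_{k-1}}^{t_k}\|\Phi\|^2ds\le c\sum_{k\ge1}\eps_k^{2\eta-1}<\infty .
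\]
So (i) follows from Theorem \ref{T2}.

For (ii), note that $\|P_\eps z\|_{L^p}\le DM_L\eps^{1/p}N(\eps)^2\|z\|\le c\eps^{1/p-1}\|z\|$. Put
\[
u=P_T\Lambda(x_1)-\sum_{k\ge1}P_{\eps_k}(\E_k-\E_{k-1})Z(T).
\]
The $k$th term has norm $O(\eps_k^{1/p-1+H})$ in $L^2(\Omega,L^p)$, so the series converges for $1\le p<1/(1-H)$. The process $w=Z+\cR u\in\cB$ is adapted, and $w(T)=\Lambda(x_1)$. Condition \eqref{sum} holds because $N(\eps_k)m(\eps_{k-1})\le c\sqrt{\eps_k}$. The control $v$ of Lemma \ref{Lcomp} has $\|z_k\|_2\le c\eps_k$, so it lies in $L^2(\Omega,L^p)$ for every finite $p$. By \eqref{term}, $x_{u+v}(T)=x_1$.
\end{proof}

\section{Examples}

In this section $Y=\mathbb R$ and $Q=1$. We use the amplitudes $(T-t)^\mu$, with $\mu=0$ or $\mu>(1/2-H)^+$, and write $k_\mu=K_T^*((T-\cdot)^\mu)$. Then $k_0=K_H(T,\cdot)$, and $k_\mu(s)=\mu\int_s^T(T-t)^{\mu-1}K_H(t,s)dt$ for $\mu>0$. By \eqref{ker},
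\begin{equation}\label{kmu}
k_\mu(T-\eps)\asymp\eps^{\mu+H-1/2},\qquad 0<\eps\le T/2 .
\end{equation}

\subsection{A transport equation with memory and a degenerate control}

Inequality \eqref{below} does not use the surjectivity of $L$. It shows that (H.6) fails for a compact semigroup in infinite dimension, as \cite{Trig} proved for equations without memory. This rules out the heat equation used as an illustration in \cite{BM}, so we consider transport instead.

On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, write $y(t,\xi)=x(t,\xi)+\hat g(x(t-r(t),\xi))$ and consider
\[
\begin{aligned}
dy={}&\Big[\partial_\xi y+\int_0^tb(t-s)\partial_\xi y(s)ds+\hat f(x(t-\rho(t),\xi))+\big|\sin\tfrac\xi2\big|^\alpha u\Big]dt\\
&+(T-t)^\mu dB^H(t).
\end{aligned}
\]
Here $0<\alpha<1$, $b\in W^{1,1}(0,\infty)$, the functions $\hat f,\hat g$ are Lipschitz, and the delays are continuous. We assume that $\hat g$ is a contraction or that $r>0$. With $X=U=L^2(\mathbb T)$, $A=\partial_\xi$ and $B(t)=b(t)A$, hypotheses (H.1)--(H.5) hold. The operator $L$ is not onto.

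The Gramian $\Gamma^0_\eps$ of the equation without memory is multiplication by
\[
\int_0^\eps\big|\sin\tfrac{\xi+s}2\big|^{2\alpha}ds\asymp\eps(\eps+|\xi|)^{2\alpha},\qquad|\xi|\le\pi,\ \eps\le1 .
\]
By Lemma \ref{Lres}, $\langle\Gamma_\eps z,z\rangle^{1/2}$ and $\langle\Gamma^0_\eps z,z\rangle^{1/2}$ differ by at most $c\eps^{3/2}\|z\|$. Since $\alpha<1$, it follows that $\frac14\Gamma_\eps^0\le\Gamma_\eps\le4\Gamma_\eps^0$ for small $\eps$, and likewise for the inverses. So $N(\eps)\asymp\eps^{-1/2-\alpha}$, and (H.7) holds. By Theorem \ref{T1}, the system is controllable for every Lipschitz $\hat f$ and every $T$.

By \eqref{res}, $R(t)$ fixes the constant function $\mathbf 1$, so $\Phi=k_\mu\mathbf 1$. By \eqref{kmu}, $J$ is finite exactly when
\[
\int_0^1\eps^{2\mu+2H-2}\int_0^\pi(\eps+\xi)^{-2\alpha}d\xi\,d\eps<\infty .
\]
Theorem \ref{T2} now shows that, from an $\F_0$-measurable initial segment, a point of $X$ can be reached by an adapted square integrable control if and only if
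\[
\mu+H>\max(1/2,\alpha).
\]

\subsection{Sharpness of the cost conditions}

Take $T=\tau=1$, $B=0$, $g=0$, $\varphi=0$, and $\rho(t)=(1-t)^\nu$ with $0<\nu\le1$. For $d\ge1$, consider the system in $\mathbb R^{d+1}$
\[
\begin{aligned}
dx^0&=\big[x^1+C_1|x^d(t-\rho(t))|\big]dt+(1-t)^{d+1}dB^H,\\
dx^j&=x^{j+1}dt\quad(1\le j<d),\qquad dx^d=u\,dt .
\end{aligned}
\]
It satisfies (H.1)--(H.6). By scaling, $\Gamma_\eps=\eps\Delta_\eps\Gamma_1\Delta_\eps$ with $\Delta_\eps=\mathrm{diag}(\eps^d,\dots,\eps,1)$, so $N(\eps)\asymp\eps^{-d-1/2}$. Also $m(\eps)\asymp\eps^{1/\nu}$, and $J<\infty$ by \eqref{kmu}. Thus
\[
\sqrt\eps\,m(\eps)N(\eps)\asymp\eps^{1/\nu-d}.
\]
If $d\nu<1$, then (H.7) holds, and every target is reached by a control in $\Uad$, whatever $C_1$ is.

To treat $d\nu\ge1$, note that $\int_0^1x^1dt=\int_0^1\frac{(1-v)^{d-1}}{(d-1)!}x^d(v)dv$. Under the substitution $v=t-\rho(t)$ we have $1-v\le2(1-t)^\nu$ and $dv\le2(1-t)^{\nu-1}dt$. Hence $dt\ge2^{-1/\nu}(1-v)^{1/\nu-1}dv$. For every control, therefore,
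\begin{equation}\label{lower}
x^0(1)\ge\int_0^1k_{d+1}d\beta+\int_0^1\Big[2^{-1/\nu}C_1(1-v)^{1/\nu-1}-(1-v)^{d-1}\Big]|x^d(v)|\,dv .
\end{equation}

If $d\nu\ge1$ and $C_1\ge2^{1/\nu}$, the bracket is nonnegative. Then $x^0(1)$ dominates a nondegenerate Gaussian variable, and no control, adapted or not, reaches a deterministic target almost surely. The case $d\nu=1$ shows that, for every $d$, neither the condition in Theorem \ref{T1}(b) nor (H.7) can be replaced by boundedness of $\sqrt\eps\,m(\eps)N(\eps)$.

If $d\nu>1$ and $C_1>0$ is arbitrarily small, the bracket is still nonnegative on some interval $[a,1]$ with $a<1$. For adapted $u$, \eqref{lower} gives $x^0(1)\ge\zeta+\int_a^1k_{d+1}d\beta$ with $\zeta$ an $\F_a$-measurable variable. The right side is unbounded above, so no adapted control reaches a deterministic target almost surely, although $J<\infty$. Thus (H.7) in Theorem \ref{T2} cannot be replaced by a smallness condition such as \eqref{small}.

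\subsection{Sharpness of the spatial regularity of the noise}

Let $H<1/2$, $B=0$ and $A=\partial_\xi$ on $L^2(\mathbb T)$. Take $\sigma=\sum_{n\ge1}n^{H-1}\cos n\xi$, constant in time. Then
\[
\|(S(h)-I)\sigma\|^2\le c\sum_{n\ge1}n^{2H-2}\min(1,n^2h^2)\le ch^{1-2H},
\]
so the inequalities of (H.5) hold with $\gamma=1/2-H$. Fix $t>0$. The spectral representation of fBm gives, for large $n$,
\[
\E\Big|\int_0^te^{ins}dB^H(s)\Big|^2=c\int_{\mathbb R}\big|\widehat{1_{[0,t]}}(\lambda-n)\big|^2|\lambda|^{1-2H}d\lambda\ge c\,n^{1-2H}.
\]
The $n$th Fourier coefficient of $Z(t)$ then has variance at least $c/n$, so $Z(t)$ does not exist in $L^2(\Omega,X)$. Hence the strict inequality $\gamma>1/2-H$ in (H.5) cannot be relaxed in general.

\end{document}
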